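# First-layer Training of Two-layer Neural Networks: A Short Derivation of the Asymptotic Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Ba, Erdogdu, Suzuki, Wu and Zhang (2020) studied gradient flow on the first layer of a two-layer network whose sample size, dimension and width grow proportionally. Their main result is that the limiting risk does not depend on the width, under either vanishing or non-vanishing initialization. We derive both cases from one short comparison with a linear flow. The comparison uses no Gronwall inequality and no anti-concentration estimate, and it needs only a finite noise variance. For vanishing initialization, it extends the training time from $\log\log h$ to nearly $\sqrt h$, where $h$ is the width. For non-vanishing initialization, we show that the published formula needs two corrections, and we prove the corrected statement.

## 1 Introduction

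The risk of least squares regression peaks when the number of features reaches the number of samples (Hastie et al., 2022). Ba et al. (2020), cited below as [BESWZ], asked whether the width of a network produces the same peak. It does when the second layer is trained, which is a random features regression. Their central finding, Theorems 7 and 8 of [BESWZ], is that the width disappears from the limit when the first layer is trained. These two theorems are our subject.

The original proofs are separate and long. The first passes through three gradient flows, two Gronwall estimates and a bootstrap on individual preactivations. The second uses saturation of the neurons to freeze the tangent kernel in operator norm. It then approximates the kernel entry by entry and perturbs its inverse.

In this work we replace these steps with one observation. In bounded time, the vector of $n$ preactivations of a neuron moves by $O(1)$ in Euclidean norm. This alone does not freeze the kernel. However, we only need to apply the kernel to the residual of a linear model, and that vector is spread over many coordinates. The inequality
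$$\|u\circ v\|_2\le\|u\|_2\,\|v\|_\infty$$
for the entrywise product then shows that the movement has a negligible effect.

The results are the following.

- Under both initializations, the trained network is close in $L^2$ to a linear ridge estimator whose penalty does not involve the width.
- For vanishing initialization the penalty is zero. This gives [BESWZ, Theorem 7] on a longer time interval.
- For non-vanishing initialization the penalty depends on the activation and the initial scale. This gives [BESWZ, Theorem 8] in corrected form. Section 4.3 contains counterexamples to the printed form.

### 1.1 Related Works

**Lazy Training.** General linearization theorems (Chizat et al., 2019; Oymak and Soltanolkotabi, 2020; Bartlett et al., 2021) require a certain ratio to be small. It is the Lipschitz constant of the Jacobian times the initial residual, divided by the least kernel eigenvalue. In our regime the standard bounds on this ratio are only of order one. Hu et al. (2020) couple a network with a linear model early in training, when the sample size and the width are at least $d^{1+\alpha}$. We borrow two devices from this literature. One is the use of a positive semidefinite kernel to compare residuals (e.g. Mei et al., 2019). The other is the continuation argument of Du et al. (2019), which we start only after the residual has become small.

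**Kernels in High Dimensions.** El Karoui (2010) showed that inner-product kernel matrices behave like a linear kernel plus a multiple of the identity. Montanari and Zhong (2022) proved that neural tangent regression has the risk of polynomial ridge regression, for far more general targets and sample sizes than ours. Their penalty agrees with ours at the standard initial scale. That theorem concerns the linearized model, and we do not use it. Our eigenvalue bound in Lemma 7 follows the Hermite and matrix Chernoff method of Oymak and Soltanolkotabi (2020) and Nguyen et al. (2021).

**Ridge Regression.** The risk formula in Section 3 is known, as is the device of averaging over the direction of the teacher (Dicker, 2016; Dobriban and Wager, 2018; Hastie et al., 2022). [BESWZ] use that average to evaluate the bias. We also use it to control the dynamics.

## 2 Preliminaries: First-layer Gradient Flow

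Fix coefficients $a_j\in\{\pm h^{-1/2}\}$. The network, loss and flow are
$$f(x)=\sum_{j=1}^h a_j\phi(w_j^\top x),\qquad L(W)=\frac1{2n}\|y-f(X)\|^2,\qquad \dot W=-\nabla L(W),\tag{1}$$
where $W=[w_1,\dots,w_h]$ and $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$. We write $f_t$ for the network at time $t$. We let $d/n\to\gamma_1$ and $h/n\to\gamma_2$, with both limits in $(0,\infty)$.

**(A1) Inputs:** the $x_i$ are independent $\mathcal N(0,I_d)$ vectors.

**(A2) Labels:** $y=X^\top\beta+\varepsilon$ with $\|\beta\|=r$. The $\varepsilon_i$ are i.i.d. and independent of $X$, with a fixed law of mean $0$ and variance $\sigma^2$.

**(A3) Activation:** $\phi$ is monotone, $\phi'(0)\ne0$, and $\phi'$ is locally Lipschitz with finite limits $\phi'(\pm\infty)$.

The assumptions of [BESWZ] imply these. Under (A3), $\phi'$ is bounded and uniformly continuous. Hence for every $\eta>0$ and all real $u,v$,
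$$|\phi'(u)-\phi'(v)|\le\eta+C_\eta|u-v|,\qquad |\phi'(u)-\phi'(0)|\le C|u|.\tag{2}$$

The population risk is $R(f)=\|f-\langle\beta,\cdot\rangle\|_{L^2}^2$, where $L^2$ refers to a fresh input $x\sim\mathcal N(0,I_d)$. Unmarked norms are Euclidean or operator norms. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one. The constants $c,C>0$ depend on neither $n$ nor time. All proofs are in the appendix.

## 3 Warm-up: Linear Model

Let $S=XX^\top/n$. For $\lambda\ge0$, the ridge estimator is $\hat\beta_\lambda=(S+\lambda I)^\dagger Xy/n$.

**Proposition 1.** *Assume (A1), (A2), and that $\lambda>0$ or $\gamma_1\ne1$. Put $\Delta=(1+\gamma_1+\lambda)^2-4\gamma_1$. Then $\|\hat\beta_\lambda-\beta\|^2$ converges to*
$$\mathcal R(\lambda)=\left(\frac{\gamma_1-1}{2\gamma_1}+\frac{(1-\gamma_1)^2+\lambda(1+\gamma_1)}{2\gamma_1\sqrt\Delta}\right)r^2+\left(\frac{1+\gamma_1+\lambda}{2\sqrt\Delta}-\frac12\right)\sigma^2.\tag{3}$$

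This settles affine activations. If $\phi$ has constant slope $b\neq0$ and $f_0=0$, then $f_t=\langle\theta_t,\cdot\rangle$, where $\dot\theta=b^2X(y-X^\top\theta)/n$ and $\theta_0=0$. Thus $\theta_t\to\hat\beta_0$, and for $\gamma_1\neq1$ the limiting risk is $\mathcal R(0)$.

## 4 Nonlinear Model: Reduction to Ridge Regression

We consider two initializations, both independent of the data. Each has a scale $s\in[0,\infty]$.

**Vanishing ($s=0$):** $w_j(0)\sim\mathcal N(0,I_d/(dh^{1+\epsilon}))$ independently, with $\epsilon>0$, and $\phi(0)\sum_ja_j=0$. This allows the balanced signs used in [BESWZ, Section C.8], and arbitrary signs when $\phi(0)=0$.

**Non-vanishing ($0<s\le\infty$):** $h$ is even, and $w_j(0)\sim\mathcal N(0,s_n^2I_d/d)$ independently for $j\le h/2$, with $s_n\to s$. The remaining neurons satisfy $w_{j+h/2}(0)=w_j(0)$ and $a_{j+h/2}=-a_j$, so that $f_0=0$. This is the doubling trick of Chizat et al. (2019), which is assumption (A4) of [BESWZ].

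Put $g_s(u)=\phi'(su)$, with $g_\infty(u)=\phi'(\pm\infty)$ according to the sign of $u$. For $G\sim\mathcal N(0,1)$, define
$$b_0=\mathbb E\,g_s(G),\qquad b_1^2=\operatorname{Var}g_s(G),\qquad m_s=b_1^2/b_0^2.\tag{4}$$
In both theorems below $b_0\neq0$, because $g_s$ has constant sign and is not almost everywhere zero.

### 4.1 Vanishing Initialization

**Theorem 2.** *Assume (A1)–(A3), vanishing initialization and $\gamma_1\ne1$. Let $T\to\infty$ with $T=o(\sqrt n/\log n)$. Then $\|\dot W(T)\|_F\to0$, $\|f_T-\langle\hat\beta_0,\cdot\rangle\|_{L^2}\to0$, and*
$$R(f_T)\to\mathcal R(0)=\max\Big\{0,\frac{\gamma_1-1}{\gamma_1}\Big\}r^2+\frac{\min\{\gamma_1,1\}}{|1-\gamma_1|}\sigma^2.$$
*If $\gamma_1>1$, no upper bound on $T$ is needed.*

The choice $T=\log\log h$ gives [BESWZ, Theorem 7]. The formula has a pole at $\gamma_1=1$, a value that the original proof also excludes.

### 4.2 Non-vanishing Initialization

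**Theorem 3.** *Assume (A1)–(A3), non-vanishing initialization and $b_1>0$. For all $\gamma_1,\gamma_2$, the flow converges w.h.p. to a network $\hat f$ with zero training loss. With $\lambda=\gamma_1m_s$,*
$$\|\hat f-\langle\hat\beta_\lambda,\cdot\rangle\|_{L^2}\to0,\qquad R(\hat f)\to\mathcal R(\gamma_1m_s).$$

Neither limit involves $\gamma_2$.

***Remark.*** For $s<\infty$, the condition $b_1>0$ says only that $\phi$ is not affine. Together with Section 3, the theorem therefore covers every activation in (A3). For $s=\infty$, the condition says that $\phi'(+\infty)\ne\phi'(-\infty)$.

### 4.3 Comparing with the Original Statements

**The variance in Theorem 8.** At $\lambda=\gamma_1m$, the $r^2$ term of (3) equals that of [BESWZ, Eq. (14)]. The $\sigma^2$ term is twice the printed one, and the printed one cannot be right. Take $\phi(u)=u$ and $\gamma_1=1/2$. The flow then computes ordinary least squares, whose limiting risk is $\sigma^2$, while the printed formula gives $\sigma^2/2$.

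**The scale in Theorem 8.** The printed constant $m$ is our $m_1$, which belongs to the initialization $\mathcal N(0,I_d/d)$. The printed initialization $\mathcal N(0,d^\epsilon I_d)$ has $s=\infty$. For SoftPlus, $m_\infty=1>m_1$. The bias is strictly increasing in $\lambda$ (Appendix B.1), so the two risks differ even without noise. Theorem 3 proves both natural repairs: keep the printed $m$ and take $s=1$, or keep the printed initialization and use $m_\infty$.

**The signs in Theorem 7.** The main text of [BESWZ] draws the signs at random, while its proof balances them exactly. Balance matters when $\phi(0)\ne0$. With independent signs, the expansion (14) below gains the constant $\phi(0)\sum_ja_j$, so $R(f_T)^{1/2}\ge|\phi(0)\sum_ja_j|-o_P(1)$. By the central limit theorem, the risk then has no finite deterministic limit.

## 5 Discussion and Future Works

The two initializations differ only in the numbers $b_0$ and $b_1$. The mean slope of the activation gives a linear model, and the variance of the slope gives a ridge penalty. The width enters only through an average over neurons, which is why $\gamma_2$ drops out.

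We do not determine the stationary solution for a non-affine activation with $s=\infty$ and $\phi'(+\infty)=\phi'(-\infty)$. For the sigmoid at that scale, $b_0=b_1=0$, and Proposition 4 shows that the output is still $o_P(1)$ at every fixed time. We also leave open what happens after time $\sqrt n/\log n$ when $s=0$ and $\gamma_1<1$.

## A Background

### A.1 Rotational Invariance

Applying one rotation to $X$, $W(0)$ and $\beta$ preserves the labels and rotates the whole trajectory. The law of $(X,W(0))$ is rotation invariant. Hence the laws of the norms and risks in Proposition 1 and Theorems 2 and 3 depend on $\beta$ only through $r$, as does the probability that the flow converges.

**From now on, $\beta$ is uniform on the sphere of radius $r$ and independent of $(X,W(0),\varepsilon)$.**

### A.2 Standard Facts

**(F1)** For $N\ge k$, the singular values of an $N\times k$ standard Gaussian matrix all lie within $\sqrt k+u$ of $\sqrt N$, with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

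**(F2)** The spectral distribution of $S$ converges to the Marčenko–Pastur law $\mu$ (Bai and Silverstein, 2010, Chapter 3). For $\lambda>0$,
$$q(\lambda):=\int\frac{\lambda}{z+\lambda}\,\mu(dz)=\frac{\sqrt\Delta+\gamma_1-1-\lambda}{2\gamma_1}.\tag{5}$$

**(F3)** The normalized Hermite polynomials $\psi_k$ form an orthonormal basis for the standard Gaussian measure. If $G,G'$ are jointly Gaussian and standard with correlation $u$, then $\mathbb E\,\psi_k(G)\psi_l(G')=\delta_{kl}u^k$.

**(F4)** Let $Y_j$ be independent $n\times n$ matrices with $0\preceq Y_j\preceq BI$ and $\sum_j\mathbb EY_j\succeq\nu I$. Then $\sum_jY_j\succeq\frac\nu2I$ with probability at least $1-ne^{-\nu/(8B)}$ (Tropp, 2012, Theorem 1.1).

## B Proof of Main Results

Let $\Omega$ be the event on which the following hold:

- $\|X\|\le C\sqrt n$ and $\|y\|\le C\sqrt n$;
- if $\gamma_1\ne1$, all $\min(n,d)$ singular values of $X$ exceed $c\sqrt n$;
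- if $s=0$, then $\max_j\|w_j(0)\|\le2h^{-(1+\epsilon)/2}$.

By (F1), a union bound and the law of large numbers, $\Omega$ holds w.h.p. All pathwise bounds below are on $\Omega$. We use three lemmas that do not involve the flow, Lemmas 6–8, which are proved in Appendix C.

### B.1 Proof of Proposition 1

We have $\hat\beta_\lambda-\beta=-B_1\beta+B_2\varepsilon/\sqrt n$, where
$$B_1=I-(S+\lambda I)^\dagger S,\qquad B_2=(S+\lambda I)^\dagger X/\sqrt n$$
have norm at most $C$. Write $\beta=r\xi/\|\xi\|$ with $\xi$ standard Gaussian. At a cost of $o_P(1)$, replace $\beta$ by $r\xi/\sqrt d$ and $\varepsilon$ by the truncation $\varepsilon'$ of Lemma 6.

The squared error becomes $\zeta^\top Q\zeta/n$, where $\zeta=(\xi,\varepsilon')$ has independent centered entries and $\|Q\|\le C$. Given $X$, its variance is at most $C\max_i\mathbb E\zeta_i^4\,\|Q\|_F^2/n^2=O(\log^2n/n)$. Its conditional mean is
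$$\frac{r^2}d\operatorname{tr}B_1^2+\frac{\sigma^2+o(1)}n\operatorname{tr}B_2B_2^\top\ \to\ r^2\!\int\!\frac{\lambda^2\,\mu(dz)}{(z+\lambda)^2}+\sigma^2\gamma_1\!\int\!\frac{z\,\mu(dz)}{(z+\lambda)^2}$$
when $\lambda>0$. The limit equals $r^2(q-\lambda q')+\sigma^2\gamma_1q'$, which is (3) by (5). When $\lambda=0$ and $\gamma_1\ne1$, the nonzero spectrum stays away from zero, so the traces converge to the limit of the same expression as $\lambda\downarrow0$. □

### B.2 Comparison with a Linear Flow

Write $\operatorname{avg}_j=h^{-1}\sum_j$, and set
$$\Gamma=X^\top X/n,\qquad \rho(t)=y-f_t(X),\qquad D_j(t)=\operatorname{diag}\phi'(X^\top w_j(t)).$$
The flow (1) gives
$$\dot w_j=\frac{a_j}nXD_j\rho,\qquad \dot\rho=-K\rho,\qquad K(t)=\operatorname{avg}_jD_j\Gamma D_j\succeq0.\tag{6}$$
In particular $\|\rho\|$ is nonincreasing, so the speed is bounded and the flow exists for all time.

For $s>0$ we have $f_0=0$. For $s=0$ we have $|f_0(x)|\le C\sum_j|a_j||w_j(0)^\top x|$, so $\|f_0\|_{L^2}$ and $\|f_0(X)\|/\sqrt n$ are $O(h^{-\epsilon/2})$. In both cases $\|\rho\|\le C\sqrt n$, and (6) yields
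$$\sqrt n\,\|\dot w_j\|+\|X^\top\dot w_j\|+\|\dot W\|_F+\|\partial_tf_t\|_{L^2}\le C\|\rho\|/\sqrt n.\tag{7}$$

Define reference weights by $w_j^\star=0$ if $s=0$, and $w_j^\star=w_j(0)$ otherwise. Let $D_j^\star$ and $K^\star$ be the values of $D_j$ and $K$ at these weights. By (7),
$$\sqrt n\,\|w_j(t)-w_j^\star\|+\|X^\top(w_j(t)-w_j^\star)\|\le C(1+t).\tag{8}$$

The linear flow is
$$\bar K=b_0^2\Gamma+\gamma_1b_1^2I,\qquad \bar\rho(t)=e^{-t\bar K}y,\qquad \theta_t=\frac{b_0^2}nX\int_0^t\bar\rho(\tau)\,d\tau.\tag{9}$$
Under the hypotheses of either theorem, put $\lambda=\gamma_1m_s$. Since $X\Gamma=SX$, we have $\theta_t=(I-e^{-tb_0^2(S+\lambda I)})\hat\beta_\lambda$. As $\hat\beta_\lambda$ lies in the range of $S$, it follows that
$$\|\theta_t-\hat\beta_\lambda\|\le Ce^{-ct}.\tag{10}$$

**Proposition 4.** *Let $p(t)=\operatorname{avg}_j\|X^\top(w_j(t)-w_j^\star)\|_\infty$. Under (A1)–(A3) and either initialization, for every fixed $t$,*
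$$\|\rho(t)-\bar\rho(t)\|/\sqrt n\to0,\qquad p(t)\to0,\qquad \|f_t-\langle\theta_t,\cdot\rangle\|_{L^2}\to0.$$

**Proof.** For random vectors indexed by $j\le h$ and $\tau\in[0,t]$, write $u\approx v$ if
$$\sup_{j,\tau}\mathbb E\big[1_\Omega\|u-v\|\big]=o(\sqrt n).$$
This relation is transitive. It is preserved by averaging over $j$, and by multiplication by any random matrix whose norm is at most $C$ on $\Omega$.

**Step 1. The reference kernel.** Let $H(x,x')=\operatorname{avg}_j\phi'(x^\top w_j^\star)\,\phi'(x'^\top w_j^\star)$. We claim that
$$H(x_1,x_2)\to b_0^2,\qquad H(x_1,x_1)\to b_0^2+b_1^2.$$
For $s=0$ these are identities. For $s>0$, condition on $x_1,x_2$. Each quantity is then an average of $h/2$ bounded i.i.d. terms. The pair $(x_1^\top w_j^\star,x_2^\top w_j^\star)/s_n$ is centered Gaussian with covariance tending to $I_2$, so its law tends to $\mathcal N(0,I_2)$ in total variation. Since $g_{s_n}\to g_s$ boundedly and almost everywhere, the claim follows.

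Now $K^\star_{il}=\Gamma_{il}H(x_i,x_l)$, where $H$ is bounded, $\mathbb E\Gamma_{12}^4=O(n^{-2})$, and $\Gamma_{11}\to\gamma_1$ in mean square. So the diagonal entries of $K^\star-\bar K$ have second moment $o(1)$. By Cauchy–Schwarz, the off-diagonal entries have second moment $o(1/n)$. For a fresh input $x$, define $k(x)_i=H(x,x_i)\,x^\top x_i/n$. The off-diagonal estimate applies to this vector too. Summing over entries gives
$$\mathbb E\|K^\star-\bar K\|_F^2=o(n),\qquad \mathbb E\|k(x)-b_0^2X^\top x/n\|^2=o(1).\tag{11}$$
Lemma 6(a), applied to $(K^\star-\bar K)e^{-\tau\bar K}$, now gives $K^\star\bar\rho\approx\bar K\bar\rho$.

**Step 2. Freezing the slopes.** By (2) and (8), every $v\in\mathbb R^n$ satisfies
$$\|(D_j(\tau)-D_j^\star)v\|\le\eta\|v\|+CC_\eta(1+t)\|v\|_\infty.\tag{12}$$
Take $v=\bar\rho$ or $v=\Gamma D_j^\star\bar\rho$. Each has the form $Ay$, where $A$ is determined by $(X,W(0))$ and has bounded norm. Thus $\|v\|\le C\sqrt n$, and Lemma 6(b) gives $\mathbb E[1_\Omega\|v\|_\infty]=o(\sqrt n)$ uniformly in $j$ and $\tau$. Since $\eta$ is arbitrary, $D_jv\approx D_j^\star v$ for both choices of $v$. Therefore
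$$K\bar\rho=\operatorname{avg}_jD_j\Gamma D_j\bar\rho\ \approx\ \operatorname{avg}_jD_j\Gamma D_j^\star\bar\rho\ \approx\ K^\star\bar\rho\ \approx\ \bar K\bar\rho.$$

**Step 3. The training set.** The difference $\rho-\bar\rho$ has derivative $-K(\rho-\bar\rho)-(K-\bar K)\bar\rho$. Since $K\succeq0$, the first term cannot increase its norm, and so
$$\|\rho(\tau)-\bar\rho(\tau)\|\le\|f_0(X)\|+\int_0^t\|(K-\bar K)\bar\rho\|.$$
Together with Step 2, this gives
$$\rho\approx\bar\rho,\qquad D_j\rho\approx D_j^\star\bar\rho.\tag{13}$$
The first assertion follows. For the second, (6) gives
$$p(t)\le p(0)+h^{-1/2}\int_0^t\operatorname{avg}_j\|\Gamma D_j\rho\|_\infty\,d\tau.$$
Here $p(0)=o(1)$. Also $\Gamma D_j\rho\approx\Gamma D_j^\star\bar\rho$, whose expected sup norm on $\Omega$ is $o(\sqrt n)$ by Step 2. Hence $p(t)\to0$.

**Step 4. A fresh input.** Put $u_j=XD_j\rho/n$ and $\bar u_j=XD_j^\star\bar\rho/n$. Then $\|\bar u_j\|\le C$, and
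$$\partial_\tau f_\tau(x)=\operatorname{avg}_j\phi'(x^\top w_j)\,x^\top u_j,\qquad k(x)^\top\bar\rho=\operatorname{avg}_j\phi'(x^\top w_j^\star)\,x^\top\bar u_j.$$
By (2) and the Gaussian moment bound $\|(x^\top u)(x^\top v)\|_{L^2}\le\sqrt3\|u\|\|v\|$,
$$\|\partial_\tau f_\tau-k^\top\bar\rho\|_{L^2}\le C\operatorname{avg}_j\big(\|u_j-\bar u_j\|+\eta+C_\eta\|w_j-w_j^\star\|\big).$$
By (13) and (8), the expectation of the right side on $\Omega$ is at most $C\eta+o(1)$.

Finally, for each $x$ apply Lemma 6(a) to the row vector $(k(x)-b_0^2X^\top x/n)^\top e^{-\tau\bar K}$. By (11), this gives $\mathbb E\big[1_\Omega\|k^\top\bar\rho-\langle\dot\theta_\tau,\cdot\rangle\|_{L^2}^2\big]=o(1)$. Both estimates are uniform in $\tau\le t$. Integrate them, use $\|f_0\|_{L^2}=o(1)$, and let $\eta\downarrow0$. □

### B.3 From Bounded Time to Convergence

**Lemma 5.** *In the setting of either theorem, suppose that $K^\star\succeq2\kappa I$ and $\bar K\succeq\kappa I$ w.h.p., for a constant $\kappa>0$. Then the flow converges w.h.p. to a point of zero loss. For every $T\to\infty$, and also for $T=\infty$,*
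$$\|\nabla L(W(T))\|_F+\|f_T-\langle\hat\beta_\lambda,\cdot\rangle\|_{L^2}\to0.$$

**Proof.** By (2),
$$\|K(t)-K^\star\|\le C\operatorname{avg}_j\|D_j(t)-D_j^\star\|\le C\big(\eta+C_\eta\,p(t)\big).$$
Hence there is a constant $p_0>0$ such that $p(t)\le p_0$ implies $K(t)\succeq\kappa I$.

Fix $t_0$. By Proposition 4, w.h.p. $p(t_0)\le p_0/2$ and $\|\rho(t_0)\|\le Ce^{-\kappa t_0}\sqrt n$. From $t_0$ until $p$ first reaches $p_0$, (6) gives $\|\rho(t)\|\le Ce^{-\kappa t}\sqrt n$. On this interval, (7) gives $p(t)\le p_0/2+Ce^{-\kappa t_0}$. If $t_0$ is large, $p$ therefore never reaches $p_0$, and the decay holds for all $t\ge t_0$.

By (7), $W(t)$ then converges, and
$$\sup_{t\ge t_0}\big(\|\dot W(t)\|_F+\|f_t-f_{t_0}\|_{L^2}\big)\le Ce^{-\kappa t_0}.$$
Proposition 4 and (10) give $\|f_{t_0}-\langle\hat\beta_\lambda,\cdot\rangle\|_{L^2}\le Ce^{-ct_0}+o_P(1)$. Let $n\to\infty$ and then $t_0\to\infty$. □

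### B.4 Proof of Theorem 2

By Proposition 1, it suffices to prove the first two assertions. Here $b_0=\phi'(0)$ and $K^\star=\bar K=b_0^2\Gamma$.

**Case I: $\gamma_1>1$.** We have $\Gamma\succeq cI$, so Lemma 5 applies.

**Case II: $\gamma_1<1$.** Since $\int_0^T\|\dot W\|_F^2\le L(W(0))\le C$, Cauchy–Schwarz gives $\|W(T)\|_F^2\le CT$. Put $\theta=b_0\sum_ja_jw_j(T)$. Expanding $\phi$ at zero with (2), we obtain
$$f_T(x)=\theta^\top x+e(x),\qquad |e(x)|\le Ch^{-1/2}\|W(T)^\top x\|^2.\tag{14}$$
Consequently $\|e\|_{L^2}\le CT/\sqrt n=o(1)$ and $\|e(X)\|_1\le CT\sqrt n=o(n/\log n)$.

Let $P$ be the orthogonal projection onto $\ker X$, so that $Py=y-X^\top\hat\beta_0$. Set $v=Py'$, with $y'$ as in Lemma 6. Then
$$Xv=0,\qquad \|v-Py\|=o_P(\sqrt n),\qquad \|v\|_\infty=O_P(\log n).$$

We first show that $\rho(T)$ is close to $v$. For each fixed $t$, monotonicity of the loss and Proposition 4 give
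$$\|\rho(T)\|\le\|\bar\rho(t)\|+o_P(\sqrt n)\le\|Py\|+Ce^{-ct}\sqrt n+o_P(\sqrt n).$$
As $t$ is arbitrary, $\|\rho(T)\|^2\le\|v\|^2+o_P(n)$. On the other hand, $Xv=0$ and $\|e(X)\|_1\|v\|_\infty=o_P(n)$ give
$$\langle\rho(T),v\rangle=\langle Py,v\rangle-\langle e(X),v\rangle=\|v\|^2+o_P(n).$$
Expanding the square shows that $\|\rho(T)-v\|=o_P(\sqrt n)$.

It follows that $X^\top(\hat\beta_0-\theta)=\rho(T)-Py+e(X)$ has $\ell_1$ norm $o_P(n)$. Lemma 8 gives $\|\hat\beta_0-\theta\|\to0$, and (14) gives $\|f_T-\langle\hat\beta_0,\cdot\rangle\|_{L^2}\to0$.

For stationarity, write $XD_j\rho=XD_j(\rho-v)+X(D_j-b_0I)v$. By (8) and the second bound in (2), $\|(D_j(T)-b_0I)v\|\le CT\|v\|_\infty$. Hence (6) gives
$$\|\dot W(T)\|_F\le C\big(\|\rho(T)-v\|+T\|v\|_\infty\big)/\sqrt n\to0.\qquad\square$$

### B.5 Proof of Theorem 3

We have $\bar K\succeq\gamma_1b_1^2I$, and Lemma 7 gives $K^\star\succeq cI$ w.h.p. Apply Lemma 5 and then Proposition 1. □

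## C Useful Lemmas

**Lemma 6 (Labels).** *Let $\varepsilon_i'$ be $\varepsilon_i1\{\varepsilon_i^2\le\log n\}$ minus its mean, and let $y'=X^\top\beta+\varepsilon'$. Then $\mathbb E\|y-y'\|^2=o(n)$. Condition on $(X,W(0))$ with $\|X\|\le C\sqrt n$. Every matrix $A$ with $n$ columns that is determined by $(X,W(0))$ satisfies:*

*(a) $\mathbb E\|Ay\|^2\le C\|A\|_F^2$.*

*(b) If $A$ is square, then $\mathbb E\|Ay'\|_\infty\le C\|A\|\log n$. Hence $\mathbb E\|Ay\|_\infty\le\|A\|\,o(\sqrt n)$, uniformly in $A$ and in the conditioning.*

**Proof.** First, $\mathbb E(\varepsilon_i-\varepsilon_i')^2\le\mathbb E[\varepsilon_i^21\{\varepsilon_i^2>\log n\}]\to0$. Part (a) follows from
$$\mathbb E\,yy^\top=\frac{r^2}dX^\top X+\sigma^2I\preceq CI.$$

For (b), let $u$ be a row of $A$, so that $\|u\|\le\|A\|$. The even moments of a coordinate of $\beta$ are at most those of $\mathcal N(0,r^2/d)$. Thus $(Xu)^\top\beta$ is sub-Gaussian with variance proxy $C\|A\|^2$. By Hoeffding's lemma, $u^\top\varepsilon'$ is sub-Gaussian with variance proxy $\|A\|^2\log n$. The usual bound on the maximum of $n$ sub-Gaussian variables gives the first estimate. The second follows from $\|Ay\|_\infty\le\|Ay'\|_\infty+\|A\|\|\varepsilon-\varepsilon'\|$. □

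**Lemma 7 (Least eigenvalue).** *Under non-vanishing initialization with $b_1>0$, we have $K^\star\succeq cI$ w.h.p.*

**Proof.** The function $g_s$ is bounded and nonconstant, so it is not affine. It therefore has a Hermite coefficient $\alpha\ne0$ of some degree $\ell\ge2$.

Let $U$ be the Gram matrix of the unit vectors $x_i/\|x_i\|$. Let $\Lambda_k$ be diagonal, with $i$-th entry equal to $\|x_i\|/\sqrt n$ times the $k$-th Hermite coefficient of $g_{s_n\|x_i\|/\sqrt d}$. Entrywise powers of $U$ are positive semidefinite, so (F3) gives
$$\mathbb E[K^\star\mid X]=\sum_{k\ge0}\Lambda_kU^{\circ(k+1)}\Lambda_k\succeq\Lambda_\ell U^{\circ(\ell+1)}\Lambda_\ell.$$

We have $\mathbb E\|U^{\circ(\ell+1)}-I\|_F^2\le n^2\,\mathbb EU_{12}^6\le15n^2/d^3\to0$. Moreover $\|x_i\|/\sqrt d\to1$ uniformly in $i$, and the Hermite coefficients of $g_s$ are continuous in $s\in[0,\infty]$ by dominated convergence. Thus $\|\Lambda_\ell-\sqrt{\gamma_1}\,\alpha I\|\to0$, and w.h.p. $\mathbb E[K^\star\mid X]\succeq\frac12\gamma_1\alpha^2I$.

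Given $X$ with $\|X\|\le C\sqrt n$, the matrix $K^\star$ is a sum of $h/2$ independent positive semidefinite matrices of norm at most $C/h$. Now apply (F4). □

The last lemma is a Gaussian form of a theorem of Kashin (1977).

**Lemma 8.** *If $\gamma_1<1$, then w.h.p. $\|X^\top u\|_1\ge cn\|u\|$ for all $u\in\mathbb R^d$.*

**Proof.** Put $c_0=(1-\sqrt{\gamma_1})/3$. Choose $\delta>0$ so small that $\sqrt{1-\delta}-\sqrt{\gamma_1}>2c_0$ and $\delta\log(e/\delta)<c_0^2/2$, and let $k=\lfloor\delta n\rfloor$. There are at most $(e/\delta)^{\delta n}$ ways to delete $k$ rows of $X^\top$. By (F1) and a union bound, w.h.p. every resulting matrix has least singular value at least $c_0\sqrt n$.

Given $u$, delete the $k$ entries of $z=X^\top u$ that are largest in absolute value. The remaining entries are at most $\|z\|_1/k$ in absolute value, so their Euclidean norm is at most $\|z\|_1/\sqrt k$. Hence $\|z\|_1\ge c_0\sqrt{kn}\,\|u\|$. □
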